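\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\def\P{{\mathbb P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title[The cost of stronger signals]{The cost of stronger signals in multi-dimensional sequential testing and detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We apply the Bayes rule of a testing or detection problem with $n$ independent Brownian coordinates, finitely many decisions and non-negative loss when $k$ of the drifts are stronger than assumed. For $k=1$, unilateral concavity of the cost function implies that the risk does not increase. This guarantee fails for $k\geq 2$. In testing with a constant observation cost the risk is multiplied by at most $2^k-1$, and this factor is best possible. If the loss is the number of wrong decisions, the worst factor exceeds one for all $n\geq2$ and is asymptotic to $n/(4\log n)$. In detection there is no universal factor, even for $k=2$ and $n=3$.
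\end{abstract}

\maketitle

\section{Introduction}

Shiryaev \cite{S} solved the Bayesian testing and detection problems for a Brownian drift of known size. Often, however, only a lower bound $\mu>0$ for the size is available. To describe this situation, let $Y$ be a hidden $\{0,1\}$-valued signal with $\P(Y_0=1)=\pi$, and suppose that one observes
\[X_t=m\int_0^tY_s\,ds+W_t,\]
where $W$ is a Brownian motion and $m\geq\mu$. Let $V(\pi)$ be the smallest Bayes risk when $m=\mu$, and let $J(\pi,m)$ be the risk of the corresponding optimal rule when the true size is $m$. Designing for the weakest signal is justified if
\begin{equation}\label{guarantee}
J(\pi,m)\leq V(\pi)\quad\text{for all }m\geq\mu,
\end{equation}
since the rule is then minimax over $m$. For the one-dimensional detection problem, \eqref{guarantee} is proved by Ekstr\"om and Vaicenavicius \cite[Theorem 3.3]{EV}.

Ekstr\"om and Wang \cite{EW} give a unified treatment of problems with $n$ independent coordinates, and prove that $V$ is unilaterally concave, that is, concave in each prior probability when the others are fixed. They point to the parallel with mathematical finance, where preserved convexity yields guarantees under mis-specification (see \cite{EJS} and \cite{H}), but they do not study mis-specified rules. Here we determine how far their theorem can be taken in this direction. We allow any non-negative loss with finitely many decisions, and write $k$ for the number of coordinates with $m_i>\mu_i$. For $k=1$, unilateral concavity does give $J\leq V$, in every dimension (Theorem~\ref{one}). For larger $k$ the answer is as follows.

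{\bf Sequential testing:} With a constant cost of observation,
\[J(\pi,m)\leq(2^k-1)V(\pi),\]
and no smaller constant is valid for all losses (Theorems~\ref{upper} and \ref{sharp}). The failure of \eqref{guarantee} is not confined to specially designed losses. In the basic example (ST1) of \cite{EW}, where each wrong decision costs one unit, let $\rho_n$ be the supremum of $J/V$ over all priors, observation costs and drifts $m\geq\mu$. Then $\rho_n>1$ for all $n\geq2$, and
\[\rho_n=(1+o(1))\frac{n}{4\log n}\]
(Theorem~\ref{ST1}). Moreover, whenever \eqref{guarantee} fails in (ST1), the minimax risk over all rules is strictly larger than $V$ (Corollary~\ref{minimax}). The weakest signal is then not least favourable.

{\bf Quickest detection:} Over all losses and parameters, $J/V$ is unbounded already for $k=2$ and $n=3$ (Theorem~\ref{unbounded}). In the problem (QD2) of detecting the last of many change-points, there are parameters for which $V$ is arbitrarily small while stronger signals make a false alarm almost certain (Proposition~\ref{QD2}).

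The mechanism in (ST1) is easy to describe. The tester keeps observing because many coordinates are slightly in doubt at the same time. Strong signals remove all doubt about the coordinates that carry a drift, and the rule stops before anything has been learnt about the others.

There is a large literature on robust tests. Least favourable distributions for two hypotheses go back to \cite{Hu}, minimax sequential tests of a Brownian drift appear in \cite{DG}, and \cite{UVM} finds least favourable distributions for change detection under a stochastic ordering condition. Asymptotic robustness results for change diagnosis and for several streams are given in \cite{M} and \cite{HBB}. Besides \cite{EV}, the closest work is \cite{FZP}, on minimax sequential tests of several hypotheses in discrete time. There the least favourable distributions may depend on the past data, and they are characterised implicitly. The identification of conditional risks with supporting hyperplanes of the cost function, which underlies our Lemma~\ref{mono}, is developed in \cite[Section 4]{FZP}. We are not aware of earlier sharp bounds on $J/V$ when several drifts are mis-specified.

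Section~\ref{setup} fixes the model and collects known facts. Section~\ref{risk} contains the general upper bounds, and Sections~\ref{testing} and \ref{detection} contain the examples and lower bounds.

\section{The mis-specified set-up}\label{setup}

Let $Y^1,\dots,Y^n$ be Markov chains on $\{0,1\}$, where $Y^i$ jumps from $0$ to the absorbing state $1$ at rate $\lambda_i$. Under $\P^m_\pi$ we have $Y_0^i=1$ with probability $\pi_i$, and
\[dX^i_t=m_iY^i_t\,dt+dW^i_t,\qquad X^i_0=0,\]
where the chains and the standard Brownian motions $W^i$ are all independent. A rule is an $\F^X$-stopping time $\sigma$ together with an $\F^X_\sigma$-measurable decision $d\in\Delta$. Its cost is
\[L(Y_\sigma,d)1_{\{\sigma<\infty\}}+\int_0^\sigma H(Y_t)\,dt,\]
and its risk is the expected cost.

\begin{assumption}\label{ass}
The set $\Delta$ is finite, $L$ and $H$ take values in $[0,\infty)$, and one of the following holds:
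\begin{itemize}
\item (testing) all $\lambda_i=0$, and $H$ is a constant $c>0$;
\item (detection) all $\lambda_i>0$, and $H(1,\dots,1)>0$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. We keep the labels of \cite{EW} for three examples.
\begin{itemize}
\item[(ST1)] $\Delta=\{0,1\}^n$, $L(y,d)=\#\{i:d_i\neq y_i\}$ and $H=c$.
\item[(QD1)] There is one decision, $L(y)=\prod_i(1-y_i)$ and $H=c(1-L)$.
\item[(QD2)] There is one decision, $L(y)=1-\prod_iy_i$ and $H=c(1-L)$.
\end{itemize}

The tester assumes that $m=\mu\in(0,\infty)^n$, and therefore computes $\Pi^i=\Phi^i/(1+\Phi^i)$ from
\begin{equation}\label{filter}
\Phi^i_t=e^{Z^i_t}\Big(\frac{\pi_i}{1-\pi_i}+\lambda_i\int_0^te^{-Z^i_s}ds\Big),\qquad
Z^i_t=\mu_iX^i_t+\Big(\lambda_i-\frac{\mu_i^2}2\Big)t.
\end{equation}
Under $\P^\mu_\pi$, the process $\Pi$ is the vector of posterior probabilities, and its generator is
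\[\LL=\sum_{i=1}^n\Big(\lambda_i(1-\pi_i)\partial_i+\tfrac12\mu_i^2\pi_i^2(1-\pi_i)^2\partial_i^2\Big).\]
Let $\ell_d$ and $h$ be the extensions of $L(\cdot,d)$ and $H$ to $[0,1]^n$ that are affine in each variable. Put $g=\min_d\ell_d$, and let $d^*(\pi)$ be a Borel choice of minimiser. Define
\[V(\pi)=\inf_\sigma\E^\mu_\pi\Big[g(\Pi_\sigma)+\int_0^\sigma h(\Pi_t)\,dt\Big],\qquad \C=\{V<g\},\qquad \D=\{V=g\},\]
and $\tau=\inf\{t\geq0:\Pi_t\in\D\}$. We write $\Gamma$ for the cost of the rule $(\tau,d^*(\Pi_\tau))$, and
\[J(\pi,m)=\E^m_\pi[\Gamma],\qquad \pi\in(0,1)^n.\]
We always assume that $m_i\geq\mu_i$ for all $i$, and we set $K=\{i:m_i>\mu_i\}$ and $k=|K|$.

By \cite[Section 3]{EW}, $V$ is Lipschitz continuous and unilaterally concave, and in (ST1) its Lipschitz constant in each variable is at most one. General theory (see \cite{PS}) gives $J(\pi,\mu)=V(\pi)$. It also shows that $V(\Pi_t)+\int_0^th(\Pi_s)ds$ is a $\P^\mu_\pi$-submartingale, and that $V$ is smooth with $\LL V+h=0$ on $\C^\circ:=\C\cap(0,1)^n$. To locate stopping points we use the usual barrier criterion, which follows from Dynkin's formula:
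\begin{equation}\label{barrier}
F\in C^2([0,1]^n),\quad F\leq g,\quad \LL F+h\geq0\quad\Longrightarrow\quad\{F=g\}\subseteq\D.
\end{equation}

\subsection{The one-dimensional test}
Let $f(p)=p\wedge(1-p)$, let $u^{\mu,c}$ be the cost function of (ST1) for $n=1$, and put $x=2c/\mu^2$. Then $u^{\mu,c}$ is concave, $C^1$ and symmetric about $1/2$, and the continuation region is an interval $(A,1-A)$; see \cite[Section 21]{PS}. On this interval
\begin{equation}\label{oned}
(u^{\mu,c})'(p)=x\int_p^{1/2}\frac{ds}{s^2(1-s)^2},
\end{equation}
and $A=A(x)$ is the point where the right-hand side equals one. Hence $A(x)$ is continuous and increasing, and $A(x)/x\to1$ as $x\to0$.

\section{Properties of the mis-specified risk}\label{risk}

\subsection{Conditional risks}
We first translate unilateral concavity into a statement about $R^i(\pi):=\E^\mu_\pi[\Gamma\mid Y_0^i=1]$.

\begin{lemma}\label{mono}
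Both $R^i(\pi)$ and $V(\pi)/\pi_i$ are non-increasing in $\pi_i$.
\end{lemma}

\begin{proof}
Keep the rule designed for $\pi$, but let the true prior probability of $\{Y_0^i=1\}$ be $p$. The risk is affine in $p$, dominates $V$, and equals $V$ at $p=\pi_i$. It is thus a supporting line of the concave function $p\mapsto V$, and its value at $p=1$ is $R^i(\pi)$. This value does not increase when the point of support moves to the right. The second claim holds for every non-negative concave function.
\end{proof}

For $y\in\{0,1\}^K$ put $q_y(\pi)=\prod_{i\in K}\pi_i^{y_i}(1-\pi_i)^{1-y_i}$ and
\[R_y(\pi)=\E^\mu_\pi[\Gamma\mid Y^K_0=y],\qquad J_y(\pi)=\E^m_\pi[\Gamma\mid Y_0^K=y],\]
so that $V=\sum_yq_yR_y$ and $J=\sum_yq_yJ_y$. Let $h_y$ and $\ell_{d,y}$ be obtained from $h$ and $\ell_d$ by substituting $y_i$ for $\pi_i$, $i\in K$. The coordinates outside $K$ are filtered correctly. In the above expectations, $\Gamma$ may therefore be replaced by
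\[\bar\Gamma=\ell_{d^*(\Pi_\tau),Y^K_\tau}(\Pi_\tau)1_{\{\tau<\infty\}}+\int_0^\tau h_{Y^K_t}(\Pi_t)\,dt.\]
For the same reason, $(Y^K,\Pi)$ is a strong Markov process under $\P^m_\pi$ in the filtration $\G$ generated by $(Y^K,X)$. Its generator is
\begin{multline*}
(\A^mF)_y=\LL F_y+\sum_{i\in K}\mu_i\pi_i(1-\pi_i)(m_iy_i-\mu_i\pi_i)\partial_iF_y\\
+\sum_{i\in K:\,y_i=0}\lambda_i(F_{y+e_i}-F_y),
\end{multline*}
where $e_i$ is the $i$th unit vector. With $\A^\mu$ defined using the same set $K$,
\begin{equation}\label{difference}
(\A^mF)_y-(\A^\mu F)_y=\sum_{i\in K:\,y_i=1}(m_i-\mu_i)\mu_i\pi_i(1-\pi_i)\partial_iF_y.
\end{equation}
Each $R_y\leq V/q_y$ is locally bounded. The strong Markov property and interior elliptic regularity, applied by downward induction on $y$, show that $R$ is smooth on $\C^\circ$ with
\begin{equation}\label{Req}
(\A^\mu R)_y+h_y=0.
\end{equation}
The following comparison requires no regularity at the stopping boundary.

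\begin{lemma}\label{comparison}
Suppose that $F_y\in C^2(\C^\circ)$, $F_y\geq R_y$ and $(\A^mF)_y+h_y\leq0$ on $\C^\circ$ for all $y$. Then $J_y\leq F_y$ on $\C^\circ$. In the testing case this holds for each $y$ separately.
\end{lemma}

\begin{proof}
Exhaust $\C^\circ$ by relatively compact open sets, and let $\sigma_j$ be the minimum of $j$ and the exit time from the $j$th set. Since $\Pi$ stays in the open cube, $\sigma_j<\tau$ and $\sigma_j\uparrow\tau$. Put
\[M_j=R_{Y^K_{\sigma_j}}(\Pi_{\sigma_j})+\int_0^{\sigma_j}h_{Y_t^K}(\Pi_t)\,dt.\]
Dynkin's formula for $F$ gives $\E^m_\pi[M_j\mid Y_0^K=y]\leq F_y(\pi)$.

Under $\P^\mu_\pi$ we have $\tau<\infty$ and $M_j=\E^\mu_\pi[\bar\Gamma\mid\G_{\sigma_j}]$. The process $\Pi$ is continuous, and $Y^K$ almost surely does not jump at the predictable time $\tau$. Thus $\bar\Gamma$ is measurable with respect to $\bigvee_j\G_{\sigma_j}$, and $M_j\to\bar\Gamma$ almost surely. The measures $\P^m_\pi$ and $\P^\mu_\pi$ are equivalent on each $\G_t$, so the convergence also holds $\P^m_\pi$-almost surely on $\{\tau<\infty\}$. On $\{\tau=\infty\}$ we have $\liminf M_j\geq\bar\Gamma$ because $R\geq0$. Fatou's lemma gives the result. In the testing case $Y^K$ is constant, so only one $y$ is involved.
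\end{proof}

\subsection{Upper bounds}
If $\pi\in\D$, then $J=V$. We may therefore assume that $\pi\in\C^\circ$ in the next two proofs.

\begin{theorem}\label{one}
In both testing and detection, $k=1$ implies $J(\pi,m)\leq V(\pi)$.
\end{theorem}

\begin{proof}
If $K=\{i\}$, then $R_1=R^i$. By \eqref{difference}, \eqref{Req} and Lemma~\ref{mono}, Lemma~\ref{comparison} applies with $F=R$.
\end{proof}

\begin{theorem}\label{upper}
In the testing case, $J(\pi,m)\leq(2^k-1)V(\pi)$ for all $k\geq1$.
\end{theorem}

\begin{proof}
Since all $\lambda_i=0$, the product rule gives $(\A^\mu F)_y=q_y^{-1}\LL(q_yF_y)$. In particular, $\LL(q_yR_y)=-cq_y$ by \eqref{Req}.

Take $F_y=V/q_y\geq R_y$. Then $(\A^\mu F)_y=-c/q_y\leq-c$, and Lemma~\ref{mono} gives $\partial_iF_y\leq0$ whenever $y_i=1$. By \eqref{difference} and Lemma~\ref{comparison},
\begin{equation}\label{each}
q_yJ_y\leq V\quad\text{for every }y.
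\end{equation}

Next fix $i\in K$, let $y=e_i$, and take instead
\[F_y=\frac{\pi_iR^i}{q_y}=\frac1{q_y}\sum_{w:\,w_i=1}q_wR_w\geq R_y.\]
Now $(\A^\mu F)_y=-c\pi_i/q_y\leq-c$. Since $\pi_i/q_y$ does not depend on $\pi_i$, Lemma~\ref{mono} gives $\partial_iF_y\leq0$. Hence $q_{e_i}J_{e_i}\leq\sum_{w:w_i=1}q_wR_w$. Also $J_0=R_0$, because the observations do not depend on $m$ when $Y^K=0$. Therefore $q_0J_0+q_{e_i}J_{e_i}\leq V$. Adding \eqref{each} for the other $2^k-2$ values of $y$ finishes the proof.
\end{proof}

\begin{remark}
A natural strengthening of Lemma~\ref{mono} would be that the risk conditional on the whole vector $Y_0=y$ is non-increasing in $\pi_i$ whenever $y_i=1$. The proof of Theorem~\ref{one} would then give \eqref{guarantee}. By Theorem~\ref{ST1} below, this strengthening is false already in (ST1) with $n=2$.
\end{remark}

\section{Sequential testing problems}\label{testing}

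\subsection{General losses}
For $k=1$ the constant in Theorem~\ref{upper} is attained at any stopping point. For larger $k$ it is approached in the following example.

\begin{theorem}\label{sharp}
Let $n=k\geq2$, $\mu_i=1$, $\pi=(\frac12,\dots,\frac12)$ and $\eps\in(0,1)$. There is a testing problem such that
\[V(\pi)\leq2^{-k}+\eps\qquad\text{and}\qquad\liminf_{M\to\infty}J(\pi,(M,\dots,M))\geq(1-\eps)(1-2^{-k}).\]
Consequently, the constant $2^k-1$ cannot be lowered.
\end{theorem}

\begin{proof}
We identify $y\in\{0,1\}^k$ with the set $\{i:y_i=1\}$. Below, $S$ and $S'$ are non-empty subsets of $\{1,\dots,k\}$.

{\em Step 1: the main decision.} Put $\theta=\eps2^{-k}/(2k)$, and for $1\leq s\leq k$ let $\eta_s=\theta^{k-s+1}/2$ and $N_s=2\theta^{s-k}$. There is one decision $*$ and one decision for each $S$, with losses
\[L_0(y,*)=1_{\{y=\{1,\dots,k\}\}},\qquad
L_0(y,S)=\begin{cases}1-\eps,&y=S,\\0,&y\supsetneq S,\\N_{|S|},&y\not\supseteq S.\end{cases}\]
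For $|S|=s$, let $p^S$ have coordinates $1-\eta_s$ in $S$ and $1/2$ outside $S$. Under this prior, each $y\supseteq S$ has probability $\alpha=(1-\eta_s)^s2^{s-k}\in[2^{-k},1)$. The expected losses at $p^S$ satisfy
\[\ell_*=\alpha,\qquad \ell_S\leq(1-\eps)\alpha+kN_s\eta_s=(1-\eps)\alpha+k\theta<\alpha.\]
If $S'\not\subseteq S$, then $\ell_{S'}\geq N_{|S'|}/2\geq1$. If $S'\subsetneq S$, then $\ell_{S'}\geq N_{s-1}\eta_s=1$. Hence $S$ is the unique best decision on an open ball $U_S$ around $p^S$.

{\em Step 2: steering the rule.} Use the coordinates $z_i=2\pi_i-1$, in which the starting point is $0$ and $p^S=t_S1_S$ for some $t_S\in(0,1)$. Choose $t'_S\in(0,t_S)$ with $t_S'1_S\in U_S$, and put $a_S(z)=t'_S-z_i$ for some fixed $i\in S$. No two of the vectors $1_S$ are parallel. There is thus a linear function $b_S$ with $b_S(1_S)=0$ and $|b_S(t_{S'}1_{S'})|>1$ for all $S'\neq S$. Let
\[\psi_S=\min\{0,\,-a_S-b_S,\,-a_S+b_S\}.\]
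At each of the points $p^{S'}$, including $p^S$, exactly one of these three affine functions is minimal. On the segment $I_S=\{t1_S:0\leq t\leq t'_S\}$ the last two are both minimal.

For each $S$, add a three-valued component to the decision. Its loss is the corresponding affine function evaluated at $\pi=y$, plus a constant that makes it non-negative. Multiply these extra losses by a positive number so small that their sum is at most $\eps$, and add them to $L_0$. The components are optimised separately, so the best main decision is unchanged. Also, $V\leq g\leq2^{-k}+\eps$ at the starting point.

At a point $p\in I_S$, two expected losses with different gradients are minimal. Hence $\E^\mu_p[g(\Pi_t)]\leq g(p)-\kappa\sqrt t+O(t)$ for some $\kappa>0$, and $I_S\subseteq\C$ for every value of $c$. On the other hand, there is $r>0$ such that, for each $S$, $g$ equals a single $\ell_d$ on the ball of radius $2r$ around $p^S$. Let $B=r^{-2}\max L$ and $c=kB$. For $|p-p^S|<r$, the function $\ell_d-B|\cdot-p|^2$ satisfies the conditions of \eqref{barrier}. Thus $p^S$ is an interior point of $\D$.

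{\em Step 3: strong signals.} Suppose that $Y=S$ and let $M\to\infty$. By \eqref{filter}, $Z_{u/M}\to u1_S$ locally uniformly in $u$. Thus $\Pi$ follows, in the limit, the segment from the starting point to $p^S$. This segment is covered by the open sets $\C$ and $U_S$, and it ends in the interior of $\D$. With probability tending to one, $\Pi_\tau\in U_S$, the main decision is $S$, and the loss is at least $1-\eps$. Finally, $\P(Y\neq\emptyset)=1-2^{-k}$.
\end{proof}

\subsection{(ST1)}
In this example $g(\pi)=\sum_if(\pi_i)$. Let $\rho_n$ be the supremum of $J(\pi,m)/V(\pi)$ over $c>0$, $\pi\in(0,1)^n$ and $m\geq\mu\in(0,\infty)^n$. By Theorem~\ref{one}, $\rho_1=1$.

\begin{theorem}\label{ST1}
For all $n\geq2$ we have $\rho_n>1$ and $\rho_n\geq n/(4\log n+6)$. Moreover,
\[\lim_{n\to\infty}\frac{\rho_n\log n}{n}=\frac14.\]
\end{theorem}

We begin with some estimates. Write $u_i=u^{\mu_i,c}$, $x_i=2c/\mu_i^2$ and $A_i=A(x_i)$. If $c_i>0$ and $\sum_ic_i=c$, then
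\begin{equation}\label{sandwich}
\max\Big\{\max_iu_i(\pi_i),\ \sum_iu^{\mu_i,c_i}(\pi_i)\Big\}\leq V(\pi)\leq\sum_iu_i(\pi_i).
\end{equation}
The lower bounds hold since $u^{\mu_i,c'}(\Pi_t^i)+c't$ is a submartingale for each $c'>0$. The upper bound comes from running the $n$ one-dimensional tests until the last one ends. It implies that $f(p_i)\leq A_i$ for all $p\in\D$.

Construct the observations for $m$ and for $\mu$ from the same pair $(Y,W)$, and let $\Pi^m$ and $\Pi^\mu$ be the resulting processes. By \eqref{filter},
\begin{equation}\label{coupling}
|Y^i-\Pi^{m,i}_t|\leq|Y^i-\Pi_t^{\mu,i}|.
\end{equation}
Under $\P^\mu_\pi$, the process $\Phi^i$ is a martingale given $Y^i=0$, and $1/\Phi^i$ is a martingale given $Y^i=1$. For $a\leq1/2$ and $\alpha=a/(1-a)$, the maximal inequality and \eqref{coupling} therefore give
\begin{equation}\label{error}
\begin{split}
\P^m_\pi\Big(\sup_t|Y^i-\Pi^i_t|\geq1-a\Big)&\leq\min\{1-\pi_i,\alpha\pi_i\}+\min\{\pi_i,\alpha(1-\pi_i)\}\\
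&\leq\frac{f(\pi_i)\wedge a}{1-a}.
\end{split}
\end{equation}

\begin{lemma}\label{time}
In (ST1), $c\,\E^m_\pi[\tau]\leq4V(\pi)$.
\end{lemma}

\begin{proof}
Given $Y=y$, the generator of $\Pi^m$ is $\LL+\sum_ib_i\partial_i$, where $b_i=\mu_i\pi_i(1-\pi_i)(m_iy_i-\mu_i\pi_i)$ has the sign of $y_i-\pi_i$. Applied to $F=V+|y-\cdot|_1$ on $\C^\circ$, it gives
\[-c+\sum_i(b_i\partial_iV-|b_i|)\leq-c,\]
since $|\partial_iV|\leq1$. Also $0\leq F\leq2|y-\cdot|_1$, because $V\leq g\leq|y-\cdot|_1$. Starting from $p$, the expected observation cost given $Y=y$ is thus at most $2|y-p|_1$.

Apply this bound at the first time $\sigma$ that $\Pi^\mu$ enters $\D$, which is a stopping time for $(Y,W)$. By \eqref{coupling},
\[c\,\E^m_\pi[\tau]\leq c\,\E[\sigma]+2\E|Y-\Pi^\mu_\sigma|_1.\]
Finally, $\E|Y^i-\Pi_\sigma^{\mu,i}|=2\E[\Pi^{\mu,i}_\sigma(1-\Pi^{\mu,i}_\sigma)]\leq2\E f(\Pi^{\mu,i}_\sigma)$, and $\sigma$ is optimal for $\Pi^\mu$.
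\end{proof}

\begin{lemma}\label{many}
For every $\eps\in(0,1)$ there is $N_0$ with the following property in (ST1). If $x>0$, and if $N\geq N_0$ coordinates satisfy both $x_i\geq x$ and $f(\pi_i)\geq x/2$, then
\[V(\pi)\geq4(1-\eps)^2x\log N.\]
\end{lemma}

\begin{proof}
Define $T$ by $cT=4(1-\eps)x\log N$, and put $s=8(1-\eps)\log N$ and $B=8/\sqrt\eps$. For the $N$ coordinates in question, $\mu_i^2T\leq s$. Under $\P^\mu_\pi$ and given $Y$, the process $Z^i$ is a Brownian motion with drift $\pm1/2$ run at speed $\mu_i^2$. A standard Brownian motion stays in $[-B,B]$ until time $s$ with probability at least $e^{-2s/B^2}$, as one sees from the principal Dirichlet eigenfunction. By Girsanov's theorem,
\[\P^\mu_\pi\Big(\sup_{t\leq T}|Z^i_t|\leq B\Big)\geq e^{-B/2-s/8-2s/B^2}\geq e^{-B/2}N^{-1+3\eps/4}.\]
These events are independent. For large $N$, at least $N^{\eps/2}$ of them occur with probability at least $1-\eps$. In that case, for large $N$ and all $t\leq T$,
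\[g(\Pi_t)\geq N^{\eps/2}e^{-B}x/2\geq cT.\]
Then $g(\Pi_t)+ct\geq cT$ for all $t\geq0$, so $V(\pi)\geq(1-\eps)cT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ST1}]
{\em Step 1: premature stopping.} Let all $\mu_i=1$, and write $u=u^{1,c}$ and $A=A(2c)$. Take $\pi_i=1-q$ with $q<A$, and choose $c'<c$ with $q<A(2c')$. Use \eqref{sandwich} with $c_j=c'$ and $c_i=(c-c')/(n-1)$ for $i\neq j$. It shows that $\D$ contains a neighbourhood, relative to the cube, of the point whose $j$th coordinate is $1-q$ and whose other coordinates are $1$.

Let all $m_i=M\to\infty$, and suppose that $j$ is the only index with $Y^j=0$. At time $M^{-1/2}$ the process $\Pi$ tends to this point, and up to that time $\Pi^j$ tends uniformly to $1-q$. With probability tending to one, the rule has then stopped with the wrong decision $d_j=1$. Hence $\liminf_MJ\geq nq(1-q)^{n-1}$. Letting $q\uparrow A$, and using the continuity and symmetry of $V$, we obtain
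\begin{equation}\label{rho}
\rho_n\geq\frac{nA(1-A)^{n-1}}{v},\qquad v:=V(A,\dots,A).
\end{equation}
In the next two steps $c\to0$, so that $A\to0$ and $c/A\to1/2$. Expectations there are under $\P^\mu_{(A,\dots,A)}$.

{\em Step 2: the bound $n/(4\log n+6)$.} By \eqref{oned}, $u'(p)\leq\min\{1,8c/p\}\leq\sqrt{8c/p}$ for $p\leq1/2$. Thus $u(p)\leq8\sqrt{cp(1-p)}$. For general $\mu_i$,
\begin{equation}\label{hellinger}
\LL\sqrt{\pi_i(1-\pi_i)}=-\frac{\mu_i^2}8\sqrt{\pi_i(1-\pi_i)}.
\end{equation}
Observing until $T=8\log n$ and then using \eqref{sandwich} therefore gives
\[v\leq cT+8n\sqrt{cA}\,e^{-T/8}=8c\log n+8\sqrt{cA}.\]
So $\limsup_{c\to0}v/A\leq4\log n+4\sqrt2$, and the bound follows from \eqref{rho}.

{\em Step 3: $\rho_n>1$.} For $a\in(0,1)$, let $\sigma$ be the exit time of $\Pi^1$ from $(e^{-a}A,1-e^{-a}A)$. Observing until $\sigma$ and using \eqref{sandwich} gives
\[v\leq e^{-a}A+c\,\E[\sigma]+(n-1)\E[u(\Pi^2_\sigma)].\]
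The function $G(p)=2(1-2p)\log\frac{1-p}p$ satisfies $\LL G=1$, so $\E[\sigma]=G(e^{-a}A)-G(A)\to2a$. By It\^o's formula and independence,
\[\E[u(\Pi^2_\sigma)]=A-c\int_0^\infty\P(\sigma>t)\,\P(f(\Pi^2_t)>A)\,dt.\]
With probability tending to one, $Y^1=Y^2=0$, and then $Z^1$ and $Z^2$ are copies of $\xi_t=W_t-t/2$. The lower limit of the integral is thus at least
\[\P\Big(\min_{t\leq1}\xi_t>-a\Big)\P(\xi_1>0)\geq\kappa a\]
for an absolute constant $\kappa>0$. Consequently,
\[\limsup_{c\to0}v/A\leq e^{-a}+a+(n-1)(1-\kappa a/2).\]
The right-hand side is less than $n$ for small $a$, and \eqref{rho} gives $\rho_n>1$.

{\em Step 4: the upper bound.} Now let all parameters be arbitrary, and write $V=V(\pi)$. Let $E_i$ be the $\P^m_\pi$-probability of a wrong decision in coordinate $i$. By Lemma~\ref{time}, $J\leq4V+\sum_iE_i$. Since $f(\Pi^i_\tau)\leq A_i$, \eqref{error} and \eqref{sandwich} give
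\begin{equation}\label{Ei}
E_i\leq\frac{f(\pi_i)\wedge A_i}{1-A_i}\leq2u_i(\pi_i)\leq2V.
\end{equation}
Fix $\eps\in(0,1)$, and choose $\delta\in(0,1)$ such that $A(x)/(1-A(x))\leq(1+\eps)x$ for $x\leq\delta$. For large $n$, put
\[N=\lceil n/\log^2n\rceil,\qquad x=\frac{V}{4(1-\eps)^3\log N},\qquad I=\{i:x_i<x\}.\]
By Lemma~\ref{many}, fewer than $N$ indices outside $I$ have $f(\pi_i)\geq x/2$. By \eqref{Ei}, these contribute at most $2NV$, and each remaining index outside $I$ has $E_i\leq x$.

If $x\leq\delta$, then \eqref{Ei} gives $E_i\leq(1+\eps)x$ for $i\in I$. Suppose instead that $x>\delta$. Define $T$ by $cT=4x\log n$, so that $\mu_i^2T/8\geq\log n$ for $i\in I$. At any $p\in\D$, stopping is at least as good as waiting for time $T$. Using \eqref{hellinger} for $i\in I$ and Jensen's inequality for $i\notin I$, we obtain
\[\sum_{i\in I}f(p_i)\leq cT+\sum_{i\in I}e^{-\mu_i^2T/8}\leq x(4\log n+1/\delta).\]
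Hence at most $2x(4\log n+1/\delta)/\delta$ indices in $I$ have $f(\Pi^i_\tau)>\delta/2$. By \eqref{error}, the probability that decision $i$ is wrong while $f(\Pi^i_\tau)\leq\delta/2$ is at most $\delta<x$.

In both cases,
\[J\leq(4+2N)V+(1+\eps)nx+C_\eps x\log n,\]
where $C_\eps$ depends only on $\eps$. Therefore
\[\limsup_{n\to\infty}\frac{\rho_n\log n}n\leq\frac{1+\eps}{4(1-\eps)^3},\]
and it remains to let $\eps\to0$.
\end{proof}

The guarantee cannot be restored by using a different rule.

\begin{corollary}\label{minimax}
Suppose that $J(\pi,m)>V(\pi)$ in (ST1), as is the case for suitable parameters whenever $n\geq2$. Then there is $\eps>0$ such that every rule has risk at least $V(\pi)+\eps$ under $\P^\mu_\pi$ or under $\P^m_\pi$.
\end{corollary}

\begin{proof}
Let $(\sigma_j,d_j)$ be rules whose $\P^\mu_\pi$-risks tend to $V(\pi)$. It suffices to show that their $\P^m_\pi$-risks have lower limit at least $J(\pi,m)$. Let $Q$ be the increasing part of the $\P^\mu_\pi$-submartingale $V(\Pi_t)+ct$. The excess of the $\P^\mu_\pi$-risk over $V(\pi)$ is the expectation of
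\[Q_{\sigma_j}+(g-V)(\Pi_{\sigma_j})+(\ell_{d_j}-g)(\Pi_{\sigma_j}),\]
so each of these non-negative terms tends to zero in probability.

Since $V$ is $1$-Lipschitz in each variable, a point of $\D$ remains in $\D$ when its coordinates are moved away from $1/2$. By Blumenthal's zero-one law, $\Pi$ enters the interior of this orthant immediately after $\tau$. There $V=g$ is affine, so $Q$ grows at rate $c$. Hence $Q_{\tau+\eta}>0$ almost surely for every $\eta>0$. Also, $(g-V)(\Pi_t)$ has a positive minimum over $t\leq\tau-\eta$. It follows that $\sigma_j\to\tau$ in probability. The best decision at $\Pi_\tau$ is unique, so $d_j=d^*(\Pi_\tau)$ with probability tending to one.

Both conclusions hold under $\P^m_\pi$ as well, since the measures are equivalent on each $\F^X_t$ and $\tau$ is finite under $\P^m_\pi$ by Lemma~\ref{time}. Fatou's lemma completes the proof.
\end{proof}

\section{Quickest detection problems}\label{detection}

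\subsection{General losses}
Theorem~\ref{upper} has no counterpart in detection. In the example below, one strong signal makes the tester postpone stopping again and again. A second strong signal triggers a stop during one of the postponements, and the third coordinate serves as a clock.

\begin{theorem}\label{unbounded}
For every $C<\infty$ there is a detection problem with $n=3$ and $H=1$, together with a prior $\pi$ and drifts $m\geq\mu$ with $k=2$, such that $J(\pi,m)>CV(\pi)$.
\end{theorem}

\begin{proof}
Fix $N\geq3$ and let $\pi=(\frac12,2^{-N-1},\frac12)$. Put $p(t)=1-(1-2^{-N-1})e^{-t}$, and define $0=t_0<\dots<t_N<1$ by $p(t_j)=2^{j-N-1}$. Set $t_{-1}=t_{-2}=0$, $a_j=5(2N-j)$ and $w_j=a_j/p(t_j)$; note that $w_j$ is strictly decreasing. Choose $\delta\in(0,1/w_0)$ smaller than $t_j-t_{j-1}$ for all $1\leq j\leq N$, and then $\kappa$ with $e^{\kappa\delta}>4(w_0+2)$. The decisions are $j=0,\dots,N$, with
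\[L(y,j)=w_jy_2+e^{\kappa t_{j-2}}(1-y_1)+e^{\kappa t_j}(1-y_2)(1-y_3).\]
For small $\nu>0$ we take
\[\lambda=(\nu,1,\kappa),\qquad\mu=(\nu,\nu,\nu),\qquad m=(\kappa/\nu,\nu^{-2},\nu).\]
The function $g$ does not depend on $\nu$, and
\begin{equation}\label{Vsmall}
V(\pi)\leq\ell_0(\pi)\leq10N+2.
\end{equation}

{\em Step 1: continuation points.} Consider the curve
\[\gamma(t)=\big((1+e^{-\kappa t})^{-1},\ p(t),\ 1-\tfrac12e^{-\kappa t}\big),\]
and let $t\in[t_{j-1},t_j]$ with $1\leq j\leq N-1$. For every decision $i$,
\[\ell_i(\gamma(t))\geq w_ip(t)+\tfrac14e^{\kappa(t_i-t)}.\]
If $t<t_i-\delta$, the second term exceeds $w_0\geq a_j$. Otherwise $i\leq j$, and the first term is at least $a_i-1\geq a_j-1$ because $p'\leq1$. Hence $g(\gamma(t))\geq a_j-1$.

Starting from $\gamma(t)$, one may instead wait for time $t_{j+1}-t$ and then decide $j+1$. The three terms of $L$ have expectations at most $a_{j+1}$, $1$ and $1$, and the running cost is at most $1$. The total is at most $a_j-2$. If we ignore possible jumps of $Y^1$, which only lower the loss, this estimate is continuous in the starting point and independent of $\nu$. Thus $\C$ contains a neighbourhood of $\gamma([0,t_{N-1}])$ that does not depend on $\nu$.

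{\em Step 2: stopping points.} On the face $\{\pi_2=1\}$ the $\ell_j$ are distinct affine functions of $\pi_1$. For all but finitely many $z\in(0,1)$, there are therefore $i$ and $r>0$ such that $g=\ell_i$ on $\{|\pi_1-z|\leq2r,\ \pi_2\geq1-2r\}$. Let $B\geq\max\{1/r,\,r^{-2}\max L\}$, and let $\bar\pi$ satisfy $|\bar\pi_1-z|\leq r$ and $\bar\pi_2\geq1-1/B$. Then
\[F(\pi)=\ell_i(\pi)-B(\pi_1-\bar\pi_1)^2-B(\pi_2-\bar\pi_2)^2\]
lies below $g$ and touches it at $\bar\pi$. With $s=1-\pi_2$ and $C_0=(1+\kappa)e^\kappa+2$, direct differentiation gives
\[\LL F\geq2Bs^2-C_0s-O(\nu)\geq-\frac{C_0^2}{8B}-O(\nu),\]
uniformly in $\pi$ and $\bar\pi$. This is at least $-1$ if we first take $B$ large and then $\nu$ small. By \eqref{barrier}, a fixed neighbourhood of $\{z\}\times\{1\}\times[0,1]$ is contained in $\D$ for all small $\nu$.

{\em Step 3: the true risk.} Let $\theta$ be the jump time of $Y^2$. For $1\leq j\leq N-2$, the event
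\[\{Y^1_0=1,\ t_{j-1}<\theta\leq t_j\}\]
has probability $p(t_j)/4=p(t_{j+2})/16$. On this event let $\nu\to0$. By \eqref{filter}, $\Pi\to\gamma$ uniformly on $[0,\theta]$, $\Pi^1\to\gamma_1$ locally uniformly, and $\Pi^2_t\to1$ for every $t>\theta$. Since $\gamma_1$ is strictly increasing, Steps 1 and 2 show that $\tau>\theta$ for small $\nu$ and that $\tau\to\theta$.

For $i\geq j+3$ it follows that
\[\liminf_{\nu\to0}\ell_i(\Pi_\tau)\geq e^{\kappa t_{j+1}}(1-\gamma_1(\theta))\geq\tfrac12e^{\kappa\delta}>w_0+2\geq\max\ell_0.\]
For small $\nu$ the decision is thus at most $j+2$. Since $Y^2_\tau=1$, the loss is at least $w_{j+2}$. By Fatou's lemma,
\[\liminf_{\nu\to0}J(\pi,m)\geq\frac1{16}\sum_{j=1}^{N-2}a_{j+2}\geq\frac{5N(N-2)}{16}.\]
Comparing with \eqref{Vsmall} and taking $N$ large proves the theorem.
\end{proof}

\subsection{(QD1) and (QD2)}
These two examples behave in opposite ways. In (QD1) the guarantee \eqref{guarantee} holds for all $k$, by the coupling argument of \cite{EV}. Indeed, $g$ is affine in each variable and $V=g=0$ on each face $\{\pi_i=1\}$, so unilateral concavity makes $\D$ an upper set, as in \cite[Section 5.1]{EW}. By \eqref{filter}, $\Pi^m\geq\Pi^\mu$, with equality until the first change-point. The false alarms are therefore the same, and the delay can only be shorter.

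\begin{proposition}\label{QD2}
For every $\eps>0$ there are $n$, $c$ and $m\geq\mu$ such that, in (QD2) with $\lambda_i=1$ and $\pi_i=1/2$,
\[V(\pi)\leq\eps\qquad\text{and}\qquad\P^m_\pi\Big(\min_iY^i_\tau=0\Big)\geq1-\eps.\]
\end{proposition}

\begin{proof}
Let $c<1$. Stopping at the deterministic time $T=\log(n/c)$ gives
\[V(\pi)\leq\tfrac12ne^{-T}+c\int_0^T\exp(-\tfrac12ne^{-t})\,dt\leq c\big(3+\log(1/c)\big).\]
Fix $c$ so that this is at most $\eps$, and take $\mu_i=\nu$ and $m_i=\nu^{-2}$.

Put $\psi(\pi)=\sum_i(1-\pi_i)$. Then $\LL g\geq-\psi$, $h\geq c(1-\psi)$ and $\LL\psi=-\psi$. The function $F=g-B((\psi-c/8)^+)^3$ with $B=(8/c)^2$ therefore satisfies
\[\LL F+h\geq c-2\psi+3B\psi\big((\psi-c/8)^+\big)^2-O(\nu^2)\geq c/2-O(\nu^2),\]
as one sees by treating $\psi\leq c/4$ and $\psi>c/4$ separately. By \eqref{barrier}, $\{\psi\leq c/8\}\subseteq\D$ for fixed $n$ and small $\nu$.

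Let $t=\frac23\log n$, and let $M$ be the number of indices with $Y^i_t=0$. It is binomial with mean $n^{1/3}/2$. Fix $n$ so large that $n^{-1/6}<c/4$ and $\P(1\leq M\leq\sqrt n)>1-\eps$. As $\nu\to0$, \eqref{filter} gives $\psi(\Pi_t)\to\frac12n^{-2/3}M$ almost surely. On $\{1\leq M\leq\sqrt n\}$ this limit is less than $c/8$. For small $\nu$ we then have $\tau\leq t$, although some coordinate has not yet changed.
\end{proof}

\begin{remark}
We have not determined $\rho_n$ for any fixed $n\geq2$, nor whether $J/V$ is bounded over detection problems with $n=2$.
\end{remark}

\end{document}
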